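# MIN-MAX STATE FEEDBACK FOR NORM-BOUNDED UNCERTAINTY: AN APPROXIMATION SCHEME WITH AN ARBITRARILY SMALL DISCOUNT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the multistage version of the regularized robust least-squares criterion, namely, discrete-time quadratic state feedback against one real, time-varying, norm-bounded uncertainty block of any size. For every $0<\epsilon\le 1/2$, we construct a controller whose worst-case cost, discounted by $(1-\epsilon)^2$ per stage, is at most $1+\epsilon$ times the undiscounted optimum over all nonlinear causal controllers. For $L$ stages in dimension $n$, the design takes $C(\epsilon)Ln^3$ real arithmetic operations, with no stability, rank, or conditioning assumptions. It combines an ordinary Riccati recursion, regularized by one scalar per stage, with a min-max look-ahead of $\lceil\epsilon^{-1}\ln(3/\epsilon)\rceil$ stages. For time-invariant plants, it also yields an approximation scheme for the best robust decay rate. The constant $C(\epsilon)$ is doubly exponential in a power of $1/\epsilon$. Without the discount, approximating the finite-horizon cost within any constant factor is NP-hard.

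**Key words.** Least-squares, regularization, min-max, state feedback, Riccati recursion, joint spectral radius.

**AMS subject classifications.** 15A63, 49N10, 90C39, 90C47, 93D09.

## 1. INTRODUCTION.

The quadratic regulator for a known model $x_{i+1}=Fx_i+Gu_i$ is obtained by repeatedly solving a regularized least-squares problem,

$$x^TP_ix=\min_u\left[\xi^TQ\xi+(A\xi)^TP_{i+1}(A\xi)\right],\qquad \xi=\mathrm{col}\{x,u\},\quad A=[F\;\;G]. \tag{1.1}$$

Each step returns a quadratic form, so $L$ stages in dimension $n$ cost $O(Ln^3)$ operations.

Suppose now that the true data are $A+HSE$, where $\{H,E\}$ are known and $S$ is an unknown real contraction. Sayed, Nascimento, and Cipparrone [1] solved the resulting min-max version of one step of (1.1). Their solution replaces $Q$ by $Q+\lambda E^TE$, corrects the residual weight, and finds $\lambda$ by a scalar search. It needs no existence conditions, and it was intended for recursive estimation and control (see, e.g., [2]). However, the optimal cost of the robust step is no longer quadratic in $x$. The step therefore cannot be repeated exactly.

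Earlier work has dealt with this obstacle in two main ways.

The first is to propagate quadratic costs anyway. Guaranteed-cost and LMI designs [3, 4] propagate quadratic upper bounds. Related multiplier recursions appear in [5] and, for additive disturbances, in [6]. These methods are efficient, but the best propagated quadratic bound can exceed the true cost by a factor that is exponential in $L$ (see Sec. 3.7).

The second is to treat the nonquadratic cost directly, by polyhedral approximation [7] or by scenario trees [8]. The effort is then exponential in the dimension or in the horizon. Receding-horizon estimates such as [9] shorten the horizon, but only to a length that depends on controllability constants of the plant. When there is no control input, the growth rate is a joint spectral radius. The approximation schemes in [10, 11] for this quantity are polynomial for a fixed number of matrices, and hence do not cover a ball of matrices of arbitrary size.

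In this work we show that the multistage problem can be solved at the order of complexity of (1.1), provided that an arbitrarily small, fixed discount is allowed. The comparison is with all nonlinear causal controllers. To our knowledge, no scheme polynomial in both the dimension and the horizon was available for this problem.

The main step is structural. Up to the discount, the optimal cost is within a factor $4/\epsilon^2$ of the solution of an ordinary Riccati recursion whose weights have the regularized form found in [1]. This factor does not depend on the plant. A look-ahead whose length depends only on $\epsilon$ then removes it.

Several tools are borrowed. Splitting the state into separately controlled parts is familiar from tube and convex-hull designs [12, 13]. Appendix A uses scenario trees [8] and Maurey's sampling argument [14] to reduce the look-ahead to a problem with a bounded number of quadratic forms. Such problems are known to be solvable in polynomial time [15, 16]. Appendix B gives a direct approximate method, whose only role is to keep the exponent of $n$ equal to three. It rests on the familiar idea of counting negative eigenvalues of a Lagrangian Hessian (cf. [17]).

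## 2. PROBLEM FORMULATION.

Consider the model

$$x_{i+1}=A_i\xi_i+H_iy_i,\qquad \|y_i\|\le\|E_i\xi_i\|,\qquad \xi_i=\mathrm{col}\{x_i,u_i\},\qquad 0\le i<L. \tag{2.1}$$

Equivalently, $x_{i+1}=(A_i+H_iS_iE_i)\xi_i$ with $\|S_i\|\le1$. All quantities are real, and $\|\cdot\|$ is the Euclidean or spectral norm. The vectors $x_i$, $u_i$, $y_i$, and $E_i\xi_i$ have at most $n$ entries.

The stage costs are $\ell_i(\xi)=\xi^TQ_i\xi$ and the terminal cost is $x^TQ_Lx$, with all $Q_i\ge0$. We identify a symmetric matrix with its quadratic form.

A *controller* $\pi$ is any rule that selects $u_i$ from $x_0,\dots,x_i$. Its worst-case cost with discount factor $\gamma>0$ is

$$J_\gamma(\pi,x_0)\triangleq\sup_{\{y_i\}}\left[\sum_{i=0}^{L-1}\gamma^i\ell_i(\xi_i)+\gamma^Lx_L^TQ_Lx_L\right]. \tag{2.2}$$

By dynamic programming, the least such cost is $V_0^\gamma(x_0)$, where $V_L^\gamma=Q_L$, $V_i^\gamma=\mathcal B_i^\gamma V_{i+1}^\gamma$, and

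$$(\mathcal B_i^\gamma f)(x)\triangleq\min_u\left[\ell_i(\xi)+\gamma\max_{\|y\|\le\|E_i\xi\|}f(A_i\xi+H_iy)\right]. \tag{2.3}$$

We write $V_i=V_i^1$ for the undiscounted optimum.

Operations are counted in exact real arithmetic. A symmetric eigendecomposition of order $d$ is charged $O(d^3)$ operations.

**2.1. A Special Case: One Stage.** Take $L=1$, a scalar state $x_0=1$, and

$$A_0=[-b\;\;A],\qquad E_0=[-E_b\;\;E_a],\qquad Q_0=\mathrm{diag}(0,Q),\qquad Q_1=W.$$

Then $V_0(1)$ is the optimal value of the criterion of [1] with uncertainties in factored form. A constant state entry accommodates affine terms in the same way for any $L$.

**2.2. A Special Case: Time-Invariant Data.** When the data do not depend on $i$, we also consider $L=\infty$. The *best robust decay rate* $\rho^o$ is the infimum of all $r>0$ for which some controller and some constant $c$ guarantee

$$\|\xi_i\|\le c\,r^i\|x_0\|$$

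for all $i$, all $x_0$, and all admissible disturbances. If there is no control input, $\rho^o$ is the joint spectral radius of $\{A+HSE:\|S\|\le1\}$.

**2.3. The Role of the Discount.** From now on, fix $0<\epsilon\le1/2$ and set

$$\gamma=(1-\epsilon)^2,\qquad N=\left\lceil\epsilon^{-1}\ln(3/\epsilon)\right\rceil,\qquad\text{so that}\quad\gamma^N\le\epsilon^2/9. \tag{2.4}$$

We seek a controller with $J_\gamma\le(1+\epsilon)V_0$.

This guarantee can be read as a backward error. Applying it to the weights $\gamma^{-i}Q_i$ gives a controller whose *undiscounted* cost for the original weights satisfies

$$J_1\le(1+\epsilon)V_0^{1/\gamma}. \tag{2.5}$$

Here $V_0^{1/\gamma}$ is the exact optimum for the nearby plant in which $\{A_i,H_i\}$ are divided by $1-\epsilon$.

## 3. SOLUTION OF THE MIN-MAX PROBLEM.

We first construct functions that lie below the optimal cost. We then show that a controller achieves them once the discount is applied.

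**3.1. The Maximization Step.** Let $\mathcal S$ be the class of squares of seminorms. The map (2.3) preserves $\mathcal S$. Indeed, its inner maximum equals

$$\max_{\|S\|\le1}f\big((A_i+H_iSE_i)\xi\big),$$

and $\mathcal S$ is closed under such maxima, under sums, and under partial minimization. The minimum over $u$ is attained, as one sees by passing to the quotient by the kernel of the seminorm.

The map is also monotone, and for $c\ge0$,

$$\mathcal B_i^\gamma(cf)\le\max\{1,\gamma c\}\,\mathcal B_i^1f. \tag{3.1}$$

For $f\in\mathcal S$, introduce the scalar

$$h_i(f)\triangleq\max_{\|y\|\le1}f(H_iy).$$

When $f$ is a quadratic form $W$, this is $\|H_i^TWH_i\|$, the lower bound on the multiplier in [1].

**LEMMA 3.1.** *Let $f\in\mathcal S$, $\phi\ge0$, and $\Gamma=\max_{\|y\|\le\phi}f(a+H_iy)$. Then*

$$f(a)\le\Gamma\qquad\text{and}\qquad h_i(f)\,\phi^2\le\Gamma.$$

*Proof.* The first inequality follows from the choice $y=0$. For the second, apply the seminorm $\sqrt f$ to

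$$H_iy=\tfrac12(a+H_iy)-\tfrac12(a-H_iy)$$

and maximize over $\|y\|\le\phi$. $\square$

The second inequality is where the factored form of the uncertainty matters. The same number $h_i(f)$ prices the disturbance at every $a$, because the shape of the disturbance set does not depend on $\xi$.

**3.2. A Regularized Riccati Recursion.** Define scalars $\lambda_i$, matrices $P_i$, and functions $U_i^0,\dots,U_i^N\in\mathcal S$ backwards in time. Start from $P_L=U_L^j=Q_L$ for all $j$. For $i<L$, choose any $\lambda_i$ such that

$$2h_i(U_{i+1}^N)\le\lambda_i\le4h_i(U_{i+1}^N), \tag{3.2}$$

and set

$$\widehat Q_i\triangleq Q_i+\frac{\lambda_i}{\epsilon}E_i^TE_i,\qquad x^TP_ix\triangleq\min_u\left[\xi^T\widehat Q_i\xi+(1-\epsilon)(A_i\xi)^TP_{i+1}(A_i\xi)\right], \tag{3.3}$$

$$U_i^0\triangleq P_i,\qquad U_i^j\triangleq\mathcal B_i^\gamma U_{i+1}^{j-1},\quad 1\le j\le N. \tag{3.4}$$

Recursion (3.3) has nonnegative weights and is therefore always solvable. The function $U_i^j$ is the value of a game with at most $j$ stages and a quadratic terminal cost. It need not be stored.

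**LEMMA 3.2.** *With $c=4/\epsilon^2$, it holds for all $i$ and $j$ that*

$$U_i^j\le\max\{1,\gamma^jc\}\,V_i.$$

*In particular, $P_i\le cV_i$ and $U_i^N\le V_i$.*

*Proof.* The claim is clear for $i=L$. Assume that it holds at time $i+1$. The cases $j\ge1$ then follow from (3.1).

For $j=0$, note that $\gamma^Nc<1$. Hence $U_{i+1}^N\le V_{i+1}$, and so $\lambda_i\le4h_i(V_{i+1})$. Given $x$, choose $u$ such that

$$V_i(x)=\ell_i(\xi)+\Gamma,\qquad\Gamma=\max_{\|y\|\le\|E_i\xi\|}V_{i+1}(A_i\xi+H_iy).$$

Lemma 3.1 gives $\lambda_i\|E_i\xi\|^2\le4\Gamma$ and $P_{i+1}(A_i\xi)\le cV_{i+1}(A_i\xi)\le c\Gamma$. Using this $u$ in (3.3), we get

$$P_i(x)\le\ell_i(\xi)+\left[\frac4\epsilon+(1-\epsilon)c\right]\Gamma=\ell_i(\xi)+c\Gamma\le cV_i(x).\qquad\square$$

**3.3. The Controller.** The matrices $P_i$ need not satisfy $P_i\ge\mathcal B_i^\gamma P_{i+1}$, so the usual receding-horizon argument is not available. We use superposition instead.

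The controller maintains a decomposition of the state,

$$x_i=x_i^0+x_i^1+\dots+x_i^N.$$

Part $j\ge1$ plays the game $U_i^j$, while part $0$ follows the nominal Riccati law. The disturbance caused by part $0$ is passed on to a new game of full length.

Fix a tolerance $\theta$ with $1\le\theta\le(1+\epsilon)^{1/N}$, and write $\xi^j=\mathrm{col}\{x_i^j,u^j\}$. At time $i$, the controller proceeds as follows.

a) It lets $u^0$ attain the minimum in (3.3) at $x_i^0$. For $j\ge1$, it selects $u^j$ such that

$$\ell_i(\xi^j)+\gamma\max_{\|y\|\le\|E_i\xi^j\|}U_{i+1}^{j-1}(A_i\xi^j+H_iy)\le\theta\,U_i^j(x_i^j). \tag{3.5}$$

It then applies $u_i=\sum_ju^j$.

b) On observing $x_{i+1}$, it forms $d=x_{i+1}-A_i\xi_i$ and divides it into the shares

$$d^j=\frac{\phi_j}{\phi_0+\dots+\phi_N}\,d,\qquad\phi_j=\|E_i\xi^j\|.$$

If all $\phi_j$ vanish, then $d=0$ and all shares are taken to be zero.

c) It updates the parts by

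$$x_{i+1}^0=A_i\xi^0+(A_i\xi^1+d^1),\qquad x_{i+1}^{j-1}=A_i\xi^j+d^j\quad(2\le j\le N),\qquad x_{i+1}^N=d^0.$$

The new parts add up to $x_{i+1}$. Moreover, $d=H_iy_i$ with $\|y_i\|\le\|E_i\xi_i\|\le\sum_j\phi_j$. Therefore,

$$d^j=H_iy^j\quad\text{for some }y^j\text{ with }\|y^j\|\le\phi_j. \tag{3.6}$$

**LEMMA 3.3.** *Define*

$$\Phi_i=\sum_{j=0}^N\big[\theta^jU_i^j(x_i^j)\big]^{1/2}.$$

*If $\lambda_i\ge2h_i(U_{i+1}^N)$, then every admissible disturbance gives*

$$\ell_i(\xi_i)+\gamma\Phi_{i+1}^2\le\Phi_i^2. \tag{3.7}$$

*Proof.* Introduce

$$a_0=\big[P_{i+1}(A_i\xi^0)\big]^{1/2}+\big[\theta^NU_{i+1}^N(d^0)\big]^{1/2},\qquad a_j=\big[\theta^{j-1}U_{i+1}^{j-1}(A_i\xi^j+d^j)\big]^{1/2}\quad(j\ge1).$$

The triangle inequality for $\sqrt{P_{i+1}(\cdot)}$ shows that $\Phi_{i+1}\le\sum_ja_j$. We claim that

$$\ell_i(\xi^j)+\gamma a_j^2\le\theta^jU_i^j(x_i^j),\qquad0\le j\le N. \tag{3.8}$$

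For $j\ge1$, this follows from (3.5), (3.6), and $\theta\ge1$.

For $j=0$, relation (3.6) and $\theta^N\le2$ give $\theta^NU_{i+1}^N(d^0)\le\lambda_i\phi_0^2$. Since $(s+t)^2\le s^2/(1-\epsilon)+t^2/\epsilon$, we obtain

$$\gamma a_0^2\le(1-\epsilon)P_{i+1}(A_i\xi^0)+\frac{\lambda_i}{\epsilon}\|E_i\xi^0\|^2.$$

Thus (3.8) follows from (3.3).

Finally, $\sqrt{\ell_i(\xi_i)}\le\sum_j\sqrt{\ell_i(\xi^j)}$. The triangle inequality in the plane now yields

$$\big[\ell_i(\xi_i)+\gamma\Phi_{i+1}^2\big]^{1/2}\le\sum_j\big[\ell_i(\xi^j)+\gamma a_j^2\big]^{1/2}\le\Phi_i.\qquad\square$$

**3.4. Statement of Solution in the General Case.** It remains to compute (3.2) and (3.5). Both concern games with at most $N+1$ stages, which are treated in Appendix A. We collect the results.

**THEOREM 3.4 (Solution).** *Consider (2.1)–(2.2) with arbitrary real data and $Q_i\ge0$. Let $0<\epsilon\le1/2$, and let $\{\gamma,N\}$ be as in (2.4).*

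1. *The recursion (3.2)–(3.4) is always well defined, and*

$$V_i^\gamma\le P_i\le\frac4{\epsilon^2}V_i,\qquad V_i^\gamma\le U_i^N\le V_i. \tag{3.9}$$

2. *The controller $\pi$ of Sec. 3.3, started with $x_0^N=x_0$ and all other parts zero, satisfies*

$$J_\gamma(\pi,x_0)\le(1+\epsilon)V_0(x_0)\qquad\text{for every }x_0. \tag{3.10}$$

3. *With $\theta=(1+\epsilon)^{1/N}$, the design takes $C(\epsilon)Ln^3$ operations and each control step takes $C(\epsilon)n^3$ operations. A number in $[V_0^\gamma(x_0),(1+\epsilon)V_0(x_0)]$ is obtained within the same bounds. Here*

$$C(\epsilon)\le\exp\big(\exp(O(N^2))\big),$$

*and $C(\epsilon)\le\exp(O(N^3))$ if there is no control input.*

*Proof.* The upper bounds in (3.9) are Lemma 3.2.

Multiply (3.7) by $\gamma^i$ and sum over $i$. Since $\Phi_L^2\ge x_L^TQ_Lx_L$, we get $J_\gamma(\pi,x_0)\le\Phi_0^2$. If all of $x_0$ is placed in part $j$, then

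$$\Phi_0^2=\theta^jU_0^j(x_0).$$

The choice $j=N$ gives (3.10). The choice $\theta=1$, with $j=0$ or $j=N$, gives the lower bounds in (3.9) at time $0$. The same argument applies from any starting time.

For item 3, note that $\gamma h_i(U_{i+1}^N)$ is itself the value of a game. It is obtained by preceding the game $U_{i+1}^N$ with one stage that has scalar state $x=1$, no control, no cost, and data $\{A,H,E\}=\{0,H_i,1\}$. Lemma A.1 with $\delta=1$ therefore provides $\lambda_i$. The same lemma with $\delta=\theta-1\ge\epsilon/(2N)$ provides the controls (3.5) and the estimate of $U_0^N(x_0)$. Each step of (3.3) costs $O(n^3)$ operations. $\square$

Under an assumption that is customary in receding-horizon control (cf. [9]), the discount can be removed.

**COROLLARY 3.5.** *Assume in addition that, for some $\kappa\ge1$, we have $V_i(x)\le\kappa\,\ell_i(\xi)$ for all $i<L$ and all $\xi=\mathrm{col}\{x,u\}$. If $\epsilon\le1/(8\kappa)$, then the controller in (2.5) satisfies*

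$$J_1\le(1+\epsilon)(1+8\kappa\epsilon)V_0.$$

*Proof.* Let $c=1+8\kappa\epsilon\le2$. We show by backward induction that $V_i^{1/\gamma}\le cV_i$, which is clear for $i=L$. Choose $u$ and $\Gamma$ as in the proof of Lemma 3.2. Then $\Gamma\le\kappa\ell_i(\xi)$, and $\gamma^{-1}\le1+4\epsilon$. Hence

$$V_i^{1/\gamma}(x)\le\ell_i(\xi)+\gamma^{-1}c\Gamma\le\ell_i(\xi)+c\Gamma+8\kappa\epsilon\,\ell_i(\xi)=cV_i(x).\qquad\square$$

**3.5. Time-Invariant Data.** Over an infinite horizon, the design reduces to a search for one scalar, as in [1].

Let $Q>0$ and $H\ne0$, and assume that the optimal infinite-horizon cost $V$ is finite. The finite-horizon values with zero terminal cost increase to a member of $\mathcal S$. The convergence is locally uniform by Dini's theorem, and the minimizing controls remain bounded because $Q>0$. The limit is therefore a fixed point of $\mathcal B^1$. It is a lower bound on the cost of every controller, and the minimizing feedback attains it. Thus it equals $V$, and $V=\mathcal B^1V$.

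For $\lambda>0$, let $P_\lambda$ be the limit of (3.3), iterated from zero with $\lambda_i\equiv\lambda$. Define

$$U_\lambda^j=(\mathcal B^\gamma)^jP_\lambda,\qquad m(\lambda)=h(U_\lambda^N),\qquad\mu=h(V),\qquad\underline\lambda=\lambda_{\min}(Q)\|H\|^2.$$

Note that $0<\underline\lambda\le\mu$.

The calculation in Lemma 3.2 applies with $\lambda\|E\xi\|^2\le(\lambda/\mu)\Gamma$. It shows that every Riccati iterate is bounded by $\max\{1,\lambda/(\mu\epsilon^2)\}V$. Hence $P_\lambda$ exists and solves the algebraic Riccati equation associated with (3.3). By (3.1) and (2.4),

$$U_\lambda^N\le\max\left\{1,\frac{\lambda}{9\mu}\right\}V,\qquad m(\lambda)\le\max\left\{\mu,\frac\lambda9\right\}. \tag{3.11}$$

**THEOREM 3.6 (Infinite Horizon).** *Let the data be time-invariant, with $Q>0$, $H\neq0$, and $V$ finite. One can find a scalar $\lambda^o$ for which the controller of Sec. 3.3, built from $\{U_{\lambda^o}^j\}$, satisfies $J_\gamma\le(1+\epsilon)V$.*

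*The search uses $O(1+\log\log(4\mu/\underline\lambda))$ trials. Each trial requires one ordinary algebraic Riccati equation and $C(\epsilon)n^3$ further operations. Each control step takes $C(\epsilon)n^3$ operations.*

*Proof.* A trial computes $\widehat m\in[m(\lambda),2m(\lambda)]$ and accepts $\lambda$ if $2\widehat m\le\lambda$. By (3.11), every $\lambda\ge4\mu$ is accepted. The value $\underline\lambda$ is rejected, since $m(\lambda)\ge\underline\lambda$ for all $\lambda$.

Search over $\lambda=2^k\underline\lambda$, first doubling the integer $k$ and then bisecting between a rejected and an accepted value. Within the stated number of trials, this finds an accepted $\lambda^o$ such that $\lambda^o/2$ is rejected.

It follows that $\lambda^o<8\mu$, so $U_{\lambda^o}^N\le V$ by (3.11). Acceptance gives $\lambda^o\ge2m(\lambda^o)$, so Lemma 3.3 applies at every time. Multiplying (3.7) by $\gamma^i$ and summing completes the proof. $\square$

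**3.6. The Best Robust Decay Rate.** For the decay rate, the search over $\lambda$ is unnecessary.

**THEOREM 3.7 (Decay Rate).** *Let the data be time-invariant, with $H\ne0$, and let $r>0$. One nominal, possibly singular, linear-quadratic problem and $C(\epsilon)n^3$ further operations suffice to establish one of the statements*

$$\rho^o\ge r\qquad\text{or}\qquad\rho^o\le\frac r{1-\epsilon}.$$

*The nominal problem includes a stabilizability check. Without a control input, it reduces to a stability check and a Lyapunov equation.*

*Proof.* Dividing $\{A,H\}$ by $r$ reduces the claim to $r=1$. Take $Q=I$ and write $A=[F\;\;G]$. If the pair $(\sqrt{1-\epsilon}\,F,G)$ is not stabilizable, then $\rho^o\ge1$.

Otherwise, $P_\lambda$ exists for all $\lambda>0$. As $\lambda\to\infty$, the matrix $P_\lambda/\lambda$ decreases to the matrix $P_\infty$ given by

$$x_0^TP_\infty x_0=\frac1\epsilon\inf\sum_{i\ge0}(1-\epsilon)^i\|E\xi_i\|^2.$$

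The infimum is over nominal trajectories with $\sum_i(1-\epsilon)^i\|\xi_i\|^2<\infty$. This is the nominal problem in the statement.

The function $U_\lambda^N/\lambda$ is the value of the $N$-stage game with stage weight $I/\lambda$ and terminal weight $P_\lambda/\lambda$. Decreasing limits commute with the minimum in (2.3). By Dini's theorem, they also commute with the maximum. Hence $m(\lambda)/\lambda$ decreases to $m_\infty=h(U_\infty)$, where $U_\infty$ is the value of the $N$-stage game with zero stage cost and terminal weight $P_\infty$.

Compute $\widehat m\in[m_\infty,2m_\infty]$ by Lemma A.1. There are two cases.

- Suppose that $\widehat m>2/9$. If $\rho^o<1$, then $V$ would be finite and (3.11) would give $m_\infty\le1/9$, a contradiction. Hence $\rho^o\ge1$.
- Suppose that $\widehat m\le2/9$. Then $2m(\lambda)\le\lambda$ for some large $\lambda$. Lemma 3.3 does not require $V$ to be finite, and it provides a controller with $\sum_i\gamma^i\|\xi_i\|^2\le x_0^TP_\lambda x_0$. Hence $\rho^o\le\gamma^{-1/2}=1/(1-\epsilon)$. $\square$

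Given $0<r_0\le r_1$ with $r_1\ge\|A\|+\|H\|\|E\|$, bisection on $\log r$ now determines $\max\{\rho^o,r_0\}$ within a factor $(1-\epsilon)^{-2}$. It uses $O(\log(2+\epsilon^{-1}\log(r_1/r_0)))$ tests.

**3.7. Limits of the Approximation.** The next result, proved in Appendix C, explains the form of Theorem 3.4. Its examples are time-varying.

**THEOREM 3.8 (Lower Bounds).**

1. *Suppose that $N'$ has the following property: for every plant with $L>N'$, there is a matrix $P\ge0$ such that*

$$V_0^\gamma\le\mathcal B_0^\gamma\cdots\mathcal B_{N'-1}^\gamma P\le V_0.$$

*Then $N'\ge(\frac12-o(1))\,\epsilon^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$.*

2. *For every $L$ divisible by four, there are a plant with four states and an $x_0$ with $V_0(x_0)>0$ such that the following holds. All quadratic forms satisfying $W_L\ge Q_L$ and $W_i\ge\mathcal B_i^\gamma W_{i+1}$ obey*

$$W_0(x_0)\ge(9\gamma^4/8)^{L/4}\,V_0(x_0).$$

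3. *Let $\widetilde V_0$ be the optimum when the bound $\|S_i\|\le1$ is relaxed to $\|S_i\|\le1.01$. For rational data, it is NP-hard to find a number in $[V_0(x_0),\,2^{\sqrt L}\,\widetilde V_0(x_0)]$. Moreover, unless P = NP, no Turing algorithm finds a number in $[V_0^\gamma(x_0),(1+\epsilon)V_0(x_0)]$ in time polynomial in the input length and $1/\epsilon$.*

Thus the look-ahead length in (3.9) is optimal up to a factor $2+o(1)$. For small $\epsilon$, propagated quadratic bounds cannot certify (3.10). Finally, unless P = NP, neither a constant factor in the cost nor a small change in the uncertainty radius can replace the discount.

The factored structure is also essential to the first half of (3.9). Let $x_0$ have $2^L$ entries, and let an opponent retain either the first or the second half of the state at each stage. With terminal cost $x_L^2$, the optimal cost is $\|x_0\|_\infty^2$. If

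$$\gamma^L\|x\|_\infty^2\le x^TPx\le c\|x\|_\infty^2,$$

then testing coordinate vectors and averaging over sign vectors give $(2\gamma)^L\le\mathrm{tr}\,P\le c$. So even for a choice between two matrices, no plant-independent constant exists when $\gamma>1/2$.

## 4. CONCLUDING REMARKS.

The regularized weights of [1] extend to the multistage min-max problem. They yield a Riccati recursion that captures the optimal cost, up to a small discount and a factor depending only on $\epsilon$. A look-ahead of universal length then gives a controller that competes with all nonlinear causal controllers, at a cost that is cubic in the dimension and linear in the horizon.

The result concerns complexity in principle, since our bound on $C(\epsilon)$ is far too large for practical use. Any better solver for the short games can replace Appendix A without affecting Secs. 3.1–3.3. We have not treated output feedback, continuous time, or rounding errors. We also do not know whether $C(\epsilon)$ can be made singly exponential in the presence of a control input.

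## Appendix A. Games with few stages.

**LEMMA A.1.** *Consider (2.1)–(2.2) with horizon $k$, and let $0<\delta\le1$. Given $x$, one can compute a number in $[V_0^\gamma(x),(1+\delta)V_0^\gamma(x)]$, as well as a control $u$ that attains the minimum in $(\mathcal B_0^\gamma V_1^\gamma)(x)$ within a factor $1+\delta$.*

*The cost is $C_{k,\delta}\,n^3$ operations, where $\log C_{k,\delta}\le(2^k/\delta)^{O(k)}$. Without a control input, $\log C_{k,\delta}=O(k^3+k^2\log(1/\delta))$.*

The proof occupies the rest of this appendix.

**A.1. Normalization.** Append to the state the vectors $\gamma^{s/2}Q_s^{1/2}\xi_s$ from the stages already played. The whole cost then becomes a terminal quadratic form $\|X_kx\|^2$, where $X_k$ has full row rank. All dimensions are $O(kn)$.

For $s=k-1,\dots,0$, let $\mu_s=\|X_{s+1}H_s\|$ and complete the square:

$$\|X_{s+1}A_s\xi\|^2+\mu_s^2\|E_s\xi\|^2=\|X_sx\|^2+\|Z_s(u-K_sx)\|^2.$$

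Here $X_s$ and $Z_s$ have full row rank and may have no rows. Introduce the variables

$$x'=X_sx,\qquad u'=Z_s(u-K_sx),\qquad y'=\mu_sy.$$

Both $X_{s+1}A_s\xi$ and $\mu_sE_s\xi$ vanish when $\xi'=0$, so they are linear functions of $\xi'$. Also, every $u'$ is available from every $x$.

Dropping the primes, we obtain an equivalent game with terminal cost $\|x\|^2$, no stage costs, no discount, and

$$\|A_s\xi\|^2+\|E_s\xi\|^2=\|\xi\|^2. \tag{A.1}$$

At each stage, either $\|H_s\|=1$ or both $H_s$ and $E_s$ are zero.

Let $v_s$ be the square root of its value function. Thus $v_k(x)=\|x\|$ and

$$v_s(x)=\min_ug_s(\xi),\qquad g_s(\xi)\triangleq\max_{\|y\|\le\|E_s\xi\|}v_{s+1}(A_s\xi+H_sy).$$

By (A.1), the maximum of $\|A_s\xi+H_sy\|$ lies between $\|\xi\|$ and $\sqrt2\|\xi\|$. For the lower bound, take $y$ along a leading singular vector of $H_s$, with the favorable sign. Induction then gives, with $R=2^{k/2}$,

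$$\|x\|\le v_s(x)\le R\|x\|,\qquad\|\xi\|\le g_s(\xi)\le R\|\xi\|. \tag{A.2}$$

**A.2. A Dual Tree.** Introduce the dual balls

$$\mathcal P_s=\{p:\ p^Tx\le v_s(x)\ \text{for all }x\},\qquad\mathcal D_s=\{d:\ d^T\xi\le g_s(\xi)\ \text{for all }\xi\}.$$

By (A.2), each contains the unit ball and lies in the ball of radius $R$. The set $\mathcal P_k$ is the unit ball. Since

$$g_s(\xi)=\max_{p\in\mathcal P_{s+1}}\left[p^TA_s\xi+\|H_s^Tp\|\,\|E_s\xi\|\right],$$

we have

$$\mathcal D_s=\mathrm{conv}\{A_s^Tp+E_s^T\sigma:\ p\in\mathcal P_{s+1},\ \|\sigma\|\le\|H_s^Tp\|\},\qquad\mathcal P_s=\{p:\ \mathrm{col}\{p,0\}\in\mathcal D_s\}. \tag{A.3}$$

Set $\eta=\delta/(56k)$ and $b=\lceil R^2/\eta^2\rceil$. Consider a rooted tree with levels $0,\dots,k-1$, in which every internal node has $b$ children. A *labeling* assigns a pair $(p_\nu,\sigma_\nu)$ to each node $\nu$. For a node at level $s$, write $d_\nu=A_s^Tp_\nu+E_s^T\sigma_\nu$.

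Call the labeling *$t$-valid* if

- $\|\sigma_\nu\|\le\|H_s^Tp_\nu\|+t$ at every node;
- $\|\mathrm{col}\{p_\nu,0\}-b^{-1}\sum_{\nu'}d_{\nu'}\|\le t$ at every internal node, where the sum is over its children;
- $\|p_\nu\|\le1+t$ at every leaf.

**FACT 1.** *For each $\xi$, there is an $\eta$-valid labeling with $\|p_\nu\|,\|\sigma_\nu\|\le R$ and $d_{\rm root}^T\xi=g_0(\xi)$.*

*Proof.* Label the root by a maximizing pair from (A.3). Suppose that an internal node at level $s$ has $p_\nu\in\mathcal P_{s+1}$. Then $\mathrm{col}\{p_\nu,0\}$ is a convex combination of the generators of $\mathcal D_{s+1}$ in (A.3), all of which have norm at most $R$.

The mean of $b$ independent samples from this combination has mean-square error at most $R^2/b\le\eta^2$. Some outcome therefore provides labels for the children. Continue down the tree. $\square$

Without a control input, Fact 1 holds with $b=1$. In that case, choose contractions $S_s$ and a terminal unit vector $p$ that attain $g_0(\xi)$. Then work backwards, setting $\sigma=S_s^TH_s^Tp$ at level $s$ and giving the parent the vector $A_s^Tp+E_s^T\sigma$.

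**FACT 2.** *Every $t$-valid labeling satisfies $d_{\rm root}\in(1+2kt)\mathcal D_0$.*

*Proof.* Leaves satisfy $p_\nu\in(1+t)\mathcal P_k$.

Suppose that a node at level $s$ has $p_\nu\in c\,\mathcal P_{s+1}$. Shortening $\sigma_\nu$ by at most $t$ and using (A.3) and $\|E_s\|\le1$, we find that $d_\nu$ is within $t$ of $c\,\mathcal D_s$. Hence $d_\nu\in(c+t)\mathcal D_s$.

Next, if all children of a node at level $s$ have $d_{\nu'}\in c\,\mathcal D_{s+1}$, then $p_\nu\in(c+t)\mathcal P_{s+1}$ by (A.3). Each level thus adds $2t$. $\square$

Now let $\|\xi\|=1$. Validity is determined by three quadratic forms per node, namely, the squares of the norms that appear in its definition. Add the form $(d_{\rm root}^T\xi)^2$, and let $K$ be the total number of forms. By (A.1), each has norm at most $4$. The labeling in Fact 1, viewed as one vector, has norm at most $R\sqrt K$.

After rescaling, Lemma B.1 produces a list of labelings, one of which matches that labeling within $\eta^2$ in every form. The square roots then match within $\eta$. The list therefore contains a $3\eta$-valid labeling with $|d_{\rm root}^T\xi|\ge g_0(\xi)-\eta$.

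Among the $3\eta$-valid members of the list, take one that maximizes $|d_{\rm root}^T\xi|$. Put $d=\pm d_{\rm root}/(1+6k\eta)$, with the favorable sign. Since $g_0(\xi)\ge1$, Fact 2 gives

$$d\in\mathcal D_0,\qquad d^T\xi\ge(1-\omega)g_0(\xi),\qquad\omega\triangleq7k\eta=\delta/8. \tag{A.4}$$

By homogeneity, such a $d$ can be computed for every nonzero $\xi$.

**A.3. The Minimization over $u$.** If the normalized state is zero, then the zero normalized control is optimal. Otherwise, scale so that $\|x\|=1$. By (A.2), an optimal $\xi^o$ satisfies $\|\xi^o\|\le R$.

Start from $u_0=0$. At step $m$, compute $d_m$ from (A.4) at $\xi_m=\mathrm{col}\{x,u_m\}$. Obtain $u_{m+1}$ by subtracting from $u_m$ the $u$-component of $d_m$, multiplied by $\alpha=\omega/R^2$.

Expanding $\|u_{m+1}-u^o\|^2$ and summing over $M=\lceil R^4/\omega^2\rceil$ steps gives

$$\frac1M\sum_{m=0}^{M-1}d_m^T(\xi_m-\xi^o)\le\frac{R^2}{2\alpha M}+\frac{\alpha R^2}2\le\omega.$$

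We have $d_m^T\xi^o\le v_0(x)$ and $v_0(x)\ge1$. The index that minimizes $d_m^T\xi_m$ therefore satisfies

$$v_0(x)\le g_0(\xi_m)\le\frac{d_m^T\xi_m}{1-\omega}\le\frac{1+\omega}{1-\omega}\,v_0(x).$$

Since $(1+\omega)^2/(1-\omega)^2\le1+\delta$, squaring gives both outputs required in Lemma A.1.

Each of the $M$ calls to Lemma B.1 is in dimension $O(Kkn)$ and costs $(KR/\eta)^{O(K^2)}n^3$ operations. In general $K=O(b^k)$, while $K=3k+1$ without a control input. The stated bounds follow. $\square$

## Appendix B. The image of a ball under a few quadratic forms.

Let $C_1,\dots,C_K$ be symmetric matrices of order $d$. Write

$$q(y)=\mathrm{col}\{y^TC_1y,\dots,y^TC_Ky\},\qquad C(\theta)=\sum_l\theta_lC_l.$$

Assume that $\|C(\theta)\|\le\|\theta\|$ for all $\theta\in\mathbb R^K$. Then $\|q(y)\|\le\|y\|^2$, and $q$ is $2$-Lipschitz on the unit ball.

**LEMMA B.1.** *For $0<\beta\le1/6$, one can compute in $(K/\beta)^{O(K^2)}d^3$ operations a list of at most $(K/\beta)^{O(K^2)}$ vectors with the following property. For every $y^*$ with $\|y^*\|\le1$, some listed $y$ satisfies $\|q(y)-q(y^*)\|\le10\beta$.*

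*Proof.* Let $\zeta=\beta^2$. Let $\Theta$ be a grid that contains the origin and forms a $\zeta$-net of the unit ball of $\mathbb R^K$. Call $\theta\in\Theta$ *tame* if $C(\theta)$ has at most $2K$ eigenvalues below $-2\zeta$. The function

$$\psi(e)=\max_{\theta\ \rm tame}\theta^Te$$

is nonnegative and $1$-Lipschitz.

*Step 1: matching the tame directions.* Let $y^o$ minimize

$$\beta\|y\|^2+\psi\big(q(y)-q(y^*)\big)$$

over $\mathbb R^d$. Comparison with $y^*$ shows that $\|y^o\|\le1$ and $\psi(q(y^o)-q(y^*))\le\beta$.

The objective is a finite maximum of smooth functions. Hence

$$\big(\beta I+C(\bar\theta)\big)y^o=0$$

for some convex combination $\bar\theta$ of tame points. By Carathéodory's theorem, $K+1$ points suffice. Thus $C(\bar\theta)\ge-2\zeta I$ on a subspace of codimension at most $D=2K(K+1)$.

Choose $\theta'\in\Theta$ within $\zeta$ of $\bar\theta$. Let $\mathcal Z_{\theta'}$ be spanned by eigenvectors for the $\min\{D,d\}$ smallest eigenvalues of $C(\theta')$. The remaining eigenvalues are at least $-3\zeta$, and $\|(\beta I+C(\theta'))y^o\|\le\zeta$. Consequently,

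$$\mathrm{dist}(y^o,\mathcal Z_{\theta'})\le\frac{\zeta}{\beta-3\zeta}\le2\beta.$$

A $\beta$-net of the unit ball of $\mathcal Z_{\theta'}$ therefore contains a point $y_1$ within $3\beta$ of $y^o$. Choose $\tau\in\Theta$ within $\zeta$ of $q(y^*)$. Then $e=q(y_1)-\tau$ satisfies

$$\psi(e)\le\beta+6\beta+\zeta\le8\beta,\qquad\|e\|\le2. \tag{B.1}$$

The algorithm enumerates all triples $(\theta',y_1,\tau)$. There are $(K/\beta)^{O(K^2)}$ of them. It applies Step 2 to those that satisfy (B.1).

*Step 2: correcting the other directions.* Starting from $z=0$, we maintain

$$y_1^TC_lz=0\ \text{ for all }l,\qquad r^Tq(z)\le0,\qquad\text{where } r=e+q(z)=q(y_1+z)-\tau.$$

Suppose that $\|r\|>9\beta$, and take $\theta\in\Theta$ within $\zeta$ of $r/\|r\|$. Since $r^Te\ge\|r\|^2$, we get

$$\theta^Te\ge\|r\|-2\zeta>8\beta.$$

By (B.1), $\theta$ is not tame. There is hence a unit vector $w$, orthogonal to the $2K$ vectors $\{C_ly_1,C_lz\}$, such that $\theta^Tq(w)\le-2\zeta$. It follows that $r^Tq(w)\le-\zeta\|r\|$.

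Replace $z$ by $z+\sqrt{\zeta\|r\|}\,w$. The residual becomes $r+\zeta\|r\|q(w)$, whose squared norm is at most $(1-\zeta^2)\|r\|^2$.

Next, replace $z$ by $\sqrt s\,z$, where $s\in[0,1]$ minimizes $\|e+sq(z)\|$. This does not increase the residual, and it restores $r^Tq(z)\le0$.

After $O(\zeta^{-2}\log(1/\beta))$ repetitions, we have $\|r\|\le9\beta$, and we add $y_1+z$ to the list. For the triple found in Step 1, the error is at most $9\beta+\zeta\le10\beta$. $\square$

## Appendix C. Proof of Theorem 3.8.

All the examples have no control input and no stage costs. The state is $(a,s)$, with $a\in\mathbb R$ and $s\in\mathbb R^k$. The terminal cost is $a^2$.

**C.1. Length of the Look-Ahead.** Let $k=\lfloor1/\epsilon\rfloor$. The first $N'$ stages leave the state unchanged. In the $j$-th of the next $k$ stages, the opponent adds to $a$ a scalar $y$ with $|y|\le|s_j|$. Then

$$V_0(0,s)=\|s\|_1^2,\qquad V_0^\gamma=\gamma^{N'+k}V_0.$$

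The function $\mathcal B_0^\gamma\cdots\mathcal B_{N'-1}^\gamma P=\gamma^{N'}P$ is quadratic. Let $W$ be its restriction to $a=0$. The upper bound, applied to coordinate vectors, gives $\mathrm{tr}\,W\le k$. The lower bound, averaged over sign vectors, gives $\mathrm{tr}\,W\ge\gamma^{N'+k}k^2$. Hence

$$N'\ge\frac{\ln k}{\ln(1/\gamma)}-k,$$

which proves item 1.

**C.2. A Periodic Plant.** Let $D$ be the signed edge-vertex incidence matrix of a multigraph on $k$ vertices, and let $\chi$ be the size of its maximum cut. One period consists of $k+1$ stages:

- In stage $j\le k$, the opponent adds to $s_j$ a scalar $y$ with $|y|\le|a|$.
- In the last stage, the state becomes $(y,0)$, where $|y|\le\|Ds\|$.

The maximum of $\|Ds\|^2$ over the unit cube is $4\chi$. Over $p$ periods, starting from $x_0=(1,0)$, we therefore have

$$V_0(x_0)=(4\chi)^p,\qquad\widetilde V_0(x_0)=(1.01^4\cdot4\chi)^p. \tag{C.1}$$

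*Proof of item 2.* Take the triangle, so that $L=4p$ and $V_0(x_0)=8^p$.

The S-lemma [18] states that if a quadratic form $f$ is nonnegative wherever a quadratic form $g$ is nonnegative, and $g$ is positive somewhere, then $f\ge tg$ for some $t\ge0$. It provides $t_i\ge0$ such that

$$W_i(x)-\gamma W_{i+1}(A_ix+H_iy)\ge t_i\big(\|E_ix\|^2-|y|^2\big)\qquad\text{for all }x,y.$$

By adding real and imaginary parts, the same inequality holds for complex $(x,y)$, with the forms read as Hermitian forms.

In each period, choose $y=ae^{2\pi\sqrt{-1}\,j/3}$ in stage $j\le3$. Then $\|Ds\|=3|a|$, and we choose $y=3a$ in the last stage. All the right-hand sides vanish along this trajectory. Hence $W_0(x_0)\ge\gamma^L9^p$, as claimed.

*Proof of item 3.* Håstad [19] proved that approximating $\chi$ within any factor smaller than $17/16$ is NP-hard.

Take $p=10^4(k+1)$, so that $2^{\sqrt L/p}=2^{0.01}<1.01$. By (C.1), the $p$-th root of a number in the first interval determines $\chi$ within a factor $1.01^5<17/16$.

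For the second assertion, take $p=1$ and $\epsilon=1/(100(k+1))$. Then $\gamma^L\ge0.98$. A number in the second interval therefore determines $\chi$ within a factor $1.03$. $\square$
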